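# Dynamic pricing with published price lists under a contextual MNL demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-product pricing under an unknown contextual Multinomial Logit (MNL) demand when the seller must publish, before each arrival, the prices it would charge to every type of customer. An adversary picks the type after reading the list. We ask when the seller can learn with lists that give similar prices to similar customers. Consider $K$ products with a common price sensitivity, $d$-dimensional features, and a type space of topological dimension $m$. Continuous lists achieve $O(\sqrt{dT\log T})$ regret if $K>m$, and have linear worst-case regret otherwise. When the types form a cube, the features and lists are Lipschitz, and $K>m$, the minimax regret for fixed $d$ is $T^{K/(2K-m)}$ up to logarithmic factors. One more derivative in the features restores the $O(\sqrt{dT\log T})$ rate. The upper bounds extend to product-dependent price sensitivities, with $K$ replaced by a redundancy parameter.

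## 1. Introduction

A seller who does not know how customers respond to prices has to experiment. Goyal and Perivier (2021) showed that, under a contextual MNL demand, small random shocks around the myopic prices are enough even when arrivals are adversarial. Their analysis needs the customer to be chosen before the shocks are drawn. This fails for a seller who posts a tariff or files a rate schedule, because the experiment is then visible before anyone arrives. Such a seller may also be expected to charge nearby prices to nearby customers. We determine when learning is compatible with both requirements, and at what rate.

**Problem formulation.** A seller offers $K$ products in each of $T$ periods. Customers are described by a type $z$ in a compact space $Z$, which determines the feature vectors of the products. In each period the seller publishes a *price list*, that is, a map from types to price vectors. An adversary then selects the type, and the customer chooses according to an MNL model. Regret is measured against the optimal prices for each arriving customer. We require the lists to be continuous (Section 2) or Lipschitz (Section 3). The optimal list is itself continuous, or Lipschitz when the features are, so these requirements restrict only the way the seller experiments.

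**Literature review.** Prices at which two demand models agree, called *uninformative prices*, cause incomplete learning (McLennan 1984, Harrison et al. 2012) and force $\Omega(\sqrt T)$ regret (Broder and Rusmevichientong 2012). Javanmard et al. (2020) study MNL pricing with feature-dependent price sensitivities and i.i.d. features. Goyal and Perivier (2021) obtain $O(d\sqrt T\log T)$ regret for adversarial features. They combine a variant of the Online Newton Step (ONS) of Hazan et al. (2007) with the random shocks of Nambiar et al. (2019).

Xu and Wang (2024) prove $O(\sqrt{dT\log T})$ for one product, again with shocks drawn after the context. Wang et al. (2021) obtain $\tilde O(d\sqrt T)$ by optimism. Zhang et al. (2026) obtain a leading term $\tilde O(\sqrt{dT})$ for several products, under a nondegeneracy condition on an exploration phase. These works do not consider a continuous list that is shown to the adversary.

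Lipschitz decision rules are the standard model of individual fairness (Dwork et al. 2012). They have been studied in pricing by Chen et al. (2023) and in contextual bandits by Xue et al. (2026), where the constraint changes the optimal policy.

Several of our tools have antecedents. Fixed points are used to defeat continuous announced strategies in defensive forecasting (Vovk et al. 2005). Our estimator uses a negative quadratic term, as do Fokkema et al. (2024) in bandit convex optimization. Its role here resembles that of the reweighting in Chase and Mehalel (2024). Our Lipschitz construction is a form of quantitative transversality in the spirit of Donaldson (1996). Our hard instance maps a Cantor-like set onto a net of a cube, an idea related to Keleti et al. (2014).

### 1.1 Our contributions

For one product and an interval of types, the intermediate value theorem gives an immediate obstruction: a continuous list must cross any curve of uninformative prices that spans the price range. Our subject is how additional products remove this obstruction. For $K$ products with a common price sensitivity and $Z=[0,1]^m$, we obtain the following minimax rates in $T$.

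| Features | Price lists | $K\le m$ | $K>m$ |
|---|---|---|---|
| continuous | continuous | $\Theta(T)$ | $\tilde\Theta(\sqrt T)$ |
| Lipschitz | Lipschitz | $\Theta(T)$ | $\tilde\Theta(T^{K/(2K-m)})$ |
| Lipschitz derivative | Lipschitz | $\Theta(T)$ | $\tilde\Theta(\sqrt T)$ |

**Continuous lists.** The first row holds for every compact metric type space, with $m$ its covering dimension (Theorem 1).

**Lipschitz lists.** The second row is our main result (Theorems 2 and 3). With one customer attribute, the exponent is $2/3$ for two products and $3/5$ for three. We also determine the dependence on the permitted Lipschitz constant $\Lambda$. Up to logarithms, $\Lambda\approx T^{1/4}$ is necessary and sufficient for $\sqrt T$ regret.

**Notations.** We write $[K]=\{1,\dots,K\}$ and $\|x\|_M^2=x^\top Mx$. Price vectors and points of $[0,1]^m$ carry the sup norm, written $\|\cdot\|$. The covering dimension of $Z$ is $\dim Z$. The letters $C,c$, with or without indices, denote positive constants that depend only on $K$ and on the parameters $W,L,\omega$ below. Throughout, $T\ge2$.

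## 2. Continuous price lists

### 2.1 Model setting and preliminaries

Let $Z$ be a nonempty compact metric space, and let $W>L>0$ be known. Prices lie in $[0,P]$, where $P=(1+K\max(W,1))/L+1/W$. The unknown parameter is $\gamma^*=(\theta^*,\alpha^*)\in\mathbb R^{2d}$. Period $t$ proceeds as follows.

1. The adversary reveals continuous feature maps $x_{t,j},w_{t,j}:Z\to\mathbb R^d$ for $j\in[K]$.
2. The seller publishes a list $p_t:Z\to[0,P]^K$, possibly chosen at random.
3. The adversary, knowing $\gamma^*$, the history and $p_t$, reveals a type $z_t\in Z$.
4. Put $u_j=x_{t,j}(z_t)^\top\theta^*$, $\beta_j=w_{t,j}(z_t)^\top\alpha^*$ and $p=p_t(z_t)$. The customer buys product $j$ with probability
$$q_j=\frac{e^{u_j-\beta_jp_j}}{1+\sum_{i=1}^Ke^{u_i-\beta_ip_i}},$$
and buys nothing with the remaining probability $q_0$. The seller observes the purchase indicators $y_{t,j}$.

**Assumption 1.** $\|\gamma^*\|_2\le W$. For all $t,j,z$, we have $\|x_{t,j}(z)\|_2\le1$, $\|w_{t,j}(z)\|_2\le1$ and $w_{t,j}(z)^\top\alpha^*\ge L$.

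The model of Goyal and Perivier, with consideration sets of size $K$, is the case where $Z$ is one point and $w_{t,j}=x_{t,j}$.

The next definition counts how many products are affected by any error in the price sensitivities.

**Definition 1.** The features are *$r$-redundant*, with constant $\omega\ge1$, if the following holds for all $t$, $z$ and $J\subseteq[K]$ with $|J|=K-r+1$. Every $w_{t,i}(z)$ is a linear combination of $\{w_{t,j}(z)\}_{j\in J}$ whose coefficients have absolute sum at most $\omega$.

All features are $1$-redundant. A *common price sensitivity*, meaning $w_{t,1}=\dots=w_{t,K}$, gives $r=K$ and $\omega=1$. It may still depend on the customer. If $K\ge d$ and every $d$ of the vectors $w_{t,j}(z)$ form a matrix with least singular value at least $\sigma$, we can take $r=K-d+1$ and $\omega=\sqrt d/\sigma$. The seller knows $r$ and $\omega$.

**Pricing policy and benchmark.** Let $h(u,\beta;p)=\sum_jp_jq_j$ be the expected revenue and $g(u,\beta)$ its maximizer (Appendix A). Set
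$$\operatorname{reg}(u,\beta;p)=h(u,\beta;g(u,\beta))-h(u,\beta;p).$$
The regret $R(T)$ of a non-anticipating policy is the expected sum of this quantity over the $T$ periods.

### 2.2 Dynamic pricing policy

The policy maintains an estimate $\gamma_t=(\theta_t,\alpha_t)$ and a positive definite matrix $H_t$. The myopic list is
$$\bar p_t(z)=g\Big(\big(x_{t,j}(z)^\top\theta_t\big)_j,\ \big(\max\{L,w_{t,j}(z)^\top\alpha_t\}\big)_j\Big).$$
Define
$$\tilde x_{t,j}(z,p)=\big(x_{t,j}(z),-p_jw_{t,j}(z)\big),\qquad v_{t,j}(z)=\big(0,-w_{t,j}(z)\big),\qquad b_t(z)=\max_j\|v_{t,j}(z)\|_{H_t^{-1}}.$$
The number $b_t(z)$ measures the uncertainty about the price sensitivities of type $z$. We want every type for which it is large to be informative.

**Definition 2.** Let $0<\rho\le\delta\le\delta_0:=\min(1,1/W)$. A map $p:Z\to\mathbb R^K$ is *$(\delta,\rho)$-informative* in period $t$ if, for every $z\in Z$, we have $\|p(z)-\bar p_t(z)\|\le\delta$ and
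$$b_t(z)\ge2\omega\delta\quad\Longrightarrow\quad\max_j\|\tilde x_{t,j}(z,p(z))\|_{H_t^{-1}}\ge\rho\,b_t(z).\tag{1}$$

Such a map takes values in $[0,P]^K$ by Proposition 1 in Appendix A. Let $\ell_t(\gamma)$ be the negative log-likelihood of the choice in period $t$, and set
$$U=W(1+P),\qquad\kappa=\frac{e^{-U}}{(1+Ke^U)^2},\qquad\lambda=K(1+P^2),\qquad\mu=\frac{\rho^2}{4K}.$$

> **Algorithm 1: Online Newton method with published lists**
>
> **Input:** $\delta,\rho$. Initialize $\gamma_1=0$ and $H_1=\lambda I$. For $t=1,\dots,T$:
>
> 1. Publish a $(\delta,\rho)$-informative list $p_t$. Observe $z_t$ and the purchase.
> 2. Form $G_t=\sum_j\tilde x_{t,j}\tilde x_{t,j}^\top$ and $M_t=\sum_jv_{t,j}v_{t,j}^\top$, evaluated at $z_t$ and $p_t(z_t)$.
> 3. Let $\tilde H_t=H_t+G_t-\mu M_t$. Obtain $H_{t+1}$ by raising to $\lambda$ each eigenvalue of $\tilde H_t$ that is below $\lambda$.
> 4. Let $\gamma_{t+1}$ be the projection of $\gamma_t-\kappa^{-1}H_{t+1}^{-1}\nabla\ell_t(\gamma_t)$ on $\{\|\gamma\|_2\le W\}$ in the norm $\|\cdot\|_{H_{t+1}}$.

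**Theorem 1.**

(i) If $\dim Z<r$ and the features are $r$-redundant, Algorithm 1 can be run with continuous lists so that $R(T)\le C\sqrt{dT\log T}$.

(ii) If $\dim Z\ge K$, there are time-invariant features, with $d=1$ and a common price sensitivity, on which every policy with continuous lists has worst-case regret at least $cT$. For $Z=[0,1]^m$, these features can be taken affine and $1$-Lipschitz.

### 2.3 High level ideas and sketch of the proof

The first lemma reduces learning to a geometric problem within a single period.

**Lemma 1.** If every published list is $(\delta,\rho)$-informative, then
$$R(T)\le C\Big(T\delta^2+\frac{d\log T}{\rho^2}\Big).$$

The usual ONS analysis controls only the utility errors at the posted prices. Goyal and Perivier separate out the error in the price sensitivities by averaging over the shock, which is not possible once the type depends on the shock. In Algorithm 1, the term $-\mu M_t$ puts that error directly into the telescoping sum. Condition (1) ensures that the information gained pays for the subtraction.

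**Lemma 2.** If $\dim Z<r$ and the features are $r$-redundant, a continuous $(\delta,c\delta)$-informative list exists in every period, for every $0<\delta\le\delta_0$.

For each type and product there is one least informative price. By redundancy, (1) can fail only if $r$ prices are close to these values at once. This is a condition of codimension $r$, and a space of dimension less than $r$ can be moved off it. When $\dim Z\ge K$, a coincidence theorem shows that this is not always possible. The full proofs are in Appendices B and D.

## 3. Lipschitz price lists

### 3.1 Problem formulation

Continuity does not limit how fast prices vary. We now take $Z=[0,1]^m$ with $m\ge1$ and require
$$\|p_t(z)-p_t(z')\|\le\Lambda\|z-z'\|\qquad\text{for all }t,z,z'.$$
We call the features *Lipschitz* if all $x_{t,j}$ and $w_{t,j}$ are $1$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_2$. We call them *smooth* if, in addition, they have derivatives that are $1$-Lipschitz in the corresponding operator norm.

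For Lipschitz features, Proposition 1 shows that the myopic and optimal lists are $\Lambda_g$-Lipschitz for a constant $\Lambda_g$. Put $\Lambda_0=\Lambda_g+4m$.

### 3.2 Dynamic pricing policy

We keep Algorithm 1 and let the price shocks vary with the type. Fix $\Gamma\in[1,1/\delta]$.

> **Algorithm 2: Construction of the list in period $t$**
>
> 1. Divide $Z$ into congruent cubic cells, with $\lceil\Gamma/\delta\rceil$ cells per side.
> 2. At each grid vertex, draw an independent shock uniformly from $[-\delta,\delta]^K$.
> 3. Let $\Delta p$ be the multilinear interpolation of these shocks, and put $p=\bar p_t+\Delta p$.
> 4. Redraw until (1) holds on all of $Z$. Then publish $p$.

Each partial derivative of $\Delta p_j$ is at most $4\Gamma$ in absolute value, so $p$ is $\Lambda_0\Gamma$-Lipschitz. The randomness serves only to find the list and need not be secret.

**Theorem 2.** Suppose that the features are $r$-redundant with $r>m$, and that $\Lambda\ge\Lambda_0$. There is a policy with $\Lambda$-Lipschitz lists such that:

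(i) for Lipschitz features,
$$R(T)\le C\max\left\{\sqrt{dT\log T},\ \left(\frac{T^r(d\log T)^{r-m}}{\Lambda^{2m}}\right)^{\frac1{2r-m}}\right\};$$

(ii) for smooth features, $R(T)\le C\sqrt{dT\log T}$.

The first bound is tight in $T$ and $\Lambda$, up to logarithms, already when $r=K$ and there are only two unknown scalars.

**Theorem 3.** Let $K>m$ and $\Lambda\ge1$. For every $T$ there are time-invariant Lipschitz features, with $d=1$ and a common price sensitivity, on which every policy with $\Lambda$-Lipschitz lists has worst-case regret at least
$$c\max\left\{\sqrt T,\ \left(\frac{T^K}{(\Lambda\log T)^{2m}}\right)^{\frac1{2K-m}}\right\}.$$

Padding the features with zeros extends both of our lower bounds to every $d$.

### 3.3 High level ideas and sketch of the proof

We first explain the exponent informally, for constant $\Lambda$. Suppose that the price sensitivity is known up to $\tau$. The uninformative prices are ratios whose denominator has size $\tau$, so they can move with slope $1/\tau$ as the type varies. Over a region of types of side $\delta$, they can visit $(\delta/(\tau\rho))^m$ price cells of side $\rho$. Shocks of size $\delta$ give the seller $(\delta/\rho)^K$ cells to choose from. The seller should therefore be able to keep a distance of
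$$\rho\approx\delta\,\tau^{m/(K-m)}.$$
Resolving the uncertainty takes $(\tau\rho)^{-2}$ periods at a cost of $\delta^2+\tau^2$ each, while ignoring it costs $T\tau^2$. Balancing these costs at $\delta=\tau$ gives $T^{K/(2K-m)}$.

The upper bound must turn this local count into one list that works for all types. A union bound over regions would lose a power of $\delta$. We use the Lovász local lemma instead.

**Lemma 3.** Suppose that the features are $r$-redundant with $r>m$. For a small enough $c_0\le1$, one draw in Algorithm 2 is $(\delta,\rho)$-informative with positive probability in each of the following cases:

(i) the features are Lipschitz and $\rho=c_0\delta(\Gamma\delta)^{m/(r-m)}$;

(ii) the features are smooth, $\Gamma=1$ and $\rho=c_0\delta$.

In the smooth case the uninformative prices can still move fast, but they cannot fold back repeatedly within one region.

For the lower bound, a surface that fills the price space is not enough, since a list could move aside as the surface passes. We build nested regions of types, each responsible for a cube of prices. The regions shrink faster than the cubes, so a Lipschitz list that is caught at one level is also caught at the next. The full proofs are in Appendices C and D.

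## 4. Conclusion

A seller can learn with public and continuous price lists when the number of products that share a price sensitivity exceeds the dimension of the customer population. With Lipschitz features and lists, these two integers determine the regret exponent.

Our constants depend on the curvature parameter $\kappa$, as do those of Goyal and Perivier, and our step size also uses it. We have not determined the optimal logarithmic factors, or the optimal dependence on $d$ in Theorem 2(i). The exponent for features between Lipschitz and smooth also remains open.

## Appendix A. Preliminary properties

The formula for the optimal prices below is standard; see Javanmard et al. (2020). We include a proof because it also gives the two-sided bound that we need.

**Proposition 1.** Let $u\in[-W,W]^K$ and $\beta\in[L,W]^K$, and let $B$ solve $B=\sum_j\beta_j^{-1}e^{u_j-1-\beta_jB}$. Then $g_j(u,\beta)=1/\beta_j+B$, and the optimal revenue is $B$. On this domain $g$ is $C$-Lipschitz and $1/W\le g_j\le P-1/W$. Moreover, for all $p\in[0,P]^K$,
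$$c\|p-g(u,\beta)\|^2\le\operatorname{reg}(u,\beta;p)\le C\|p-g(u,\beta)\|^2.\tag{2}$$

*Proof.* The right side of the equation for $B$ is positive and decreasing in $B$, so there is a unique solution, and it is positive. It is smooth in $(u,\beta)$ by the implicit function theorem, hence Lipschitz on the box. Also $LBe^{LB}\le Ke^{W-1}$, so $LB\le K\max(W,1)$. This gives the stated range for $g_j:=1/\beta_j+B$.

Put $E_j=e^{u_j-\beta_jp_j}$ and $s_j=\beta_j(p_j-g_j)$. Then $B=\sum_jE_je^{s_j}/\beta_j$ and $B-p_j=-(1+s_j)/\beta_j$. Therefore
$$B-h(u,\beta;p)=\frac{B+\sum_jE_j(B-p_j)}{1+\sum_jE_j}=\sum_j\frac{q_j}{\beta_j}\big(e^{s_j}-1-s_j\big).$$
This proves optimality. It also proves (2), since the $s_j$ are bounded and the $q_j$ are bounded away from zero. ∎

**Proposition 2.** If the features are $r$-redundant, then for all $t,z$ at least $r$ indices $j$ satisfy $\|v_{t,j}(z)\|_{H_t^{-1}}\ge b_t(z)/\omega$.

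*Proof.* Apply Definition 1 to the $K-r+1$ indices with the smallest norms. The largest of these norms is the $r$-th largest overall. By the triangle inequality, it is at least $b_t(z)/\omega$. ∎

We use three classical results.

- **Extension theorem** (Hurewicz and Wallman 1941, Theorem VI 4). Let $r\ge1$. A compact metric space $Z$ has $\dim Z<r$ if and only if every continuous map from a closed subset of $Z$ to the unit sphere of $\mathbb R^r$ extends to a continuous map from $Z$ to that sphere.
- **Local lemma** (Erdős and Lovász 1975). Suppose that each of finitely many events is independent of the collection of all but at most $D\ge1$ of the others, and has probability at most $1/(4D)$. Then with positive probability none occurs.
- **Bretagnolle–Huber inequality** (Tsybakov 2009, Lemma 2.6). $\int\min(d\mathbb P_0,d\mathbb P_1)\ge\frac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_1)}$.

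## Appendix B. Technical proofs for continuous lists

### B.1 Proof of Theorem 1(i)

Take $\delta=(d\log T/T)^{1/4}$ and $\rho=c\delta$, and apply Lemmas 1 and 2. If this $\delta$ exceeds $\delta_0$, use $\delta_0$ instead. The claim then follows from $R(T)\le PT$. ∎

### B.2 Proof of Lemma 1

Write $e_t=\gamma_t-\gamma^*$, $N_t=H_{t+1}-\tilde H_t\succeq0$ and $I_t=\operatorname{tr}(H_t^{-1}G_t)$. All features are evaluated at $z_t$ and $p_t(z_t)$.

*Step 1: the determinant.* We have $H_t\succeq\lambda I\succeq I$, $G_t\preceq\lambda I$ and $\mu M_t\preceq I/4$. Hence
$$\tfrac34H_t\preceq\tilde H_t\preceq2H_t.\tag{3}$$
Condition (1) gives $\rho^2b_t(z_t)^2\le I_t+4\omega^2\rho^2\delta^2$, so
$$\mu\operatorname{tr}(H_t^{-1}M_t)\le\tfrac14\rho^2b_t(z_t)^2\le\tfrac14I_t+\omega^2\rho^2\delta^2.$$
By concavity of $\log\det$ and (3),
$$\log\frac{\det\tilde H_t}{\det H_t}\ge\operatorname{tr}\big(\tilde H_t^{-1}(G_t-\mu M_t)\big)\ge\tfrac12I_t-\tfrac43\mu\operatorname{tr}(H_t^{-1}M_t)\ge\tfrac16I_t-\tfrac43\omega^2\rho^2\delta^2.$$
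Since $\log(\lambda/s)\ge(\lambda-s)/\lambda$ for $s>0$, raising the eigenvalues adds at least $\operatorname{tr}(N_t)/\lambda$ to the log-determinant. By induction, $H_{T+1}\preceq\lambda(T+1)I$. Summing over $t$ gives
$$\sum_{t=1}^T\Big(\frac{I_t}6+\frac{\operatorname{tr}N_t}\lambda\Big)\le2d\log(T+1)+\tfrac43\omega^2\rho^2\delta^2T.\tag{4}$$

*Step 2: the estimation error.* Let $\mathbb E_t$ condition on everything before the purchase in period $t$. This conditioning determines $H_{t+1}$.

Let $q_j(\gamma)$ denote the purchase probabilities under $\gamma$. Then $\nabla\ell_t(\gamma)=\sum_j(q_j(\gamma)-y_{t,j})\tilde x_{t,j}$. By Cauchy–Schwarz, for all $s\in\mathbb R^K$,
$$\sum_jq_js_j^2-\Big(\sum_jq_js_j\Big)^2\ge q_0\sum_jq_js_j^2.$$
On the ball $\|\gamma\|_2\le W$, all utilities $\tilde x_{t,j}^\top\gamma$ lie in $[-U,U]$, so $\nabla^2\ell_t\succeq\kappa G_t$. Since $\mathbb E_t\nabla\ell_t(\gamma^*)=0$, we get
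$$\mathbb E_t\big[\nabla\ell_t(\gamma_t)\big]^\top e_t\ge\kappa\|e_t\|_{G_t}^2.$$
Also $\sum_j(q_j-y_{t,j})^2\le2$ and $H_{t+1}\succeq\frac34H_t$, so $\|\nabla\ell_t(\gamma_t)\|^2_{H_{t+1}^{-1}}\le\frac83I_t$.

The projection does not increase the distance to $\gamma^*$. Expanding the square,
$$\begin{aligned}\mathbb E_t\|e_{t+1}\|_{H_{t+1}}^2&\le\|e_t\|^2_{H_{t+1}}-2\|e_t\|_{G_t}^2+\frac{8I_t}{3\kappa^2}\\&\le\|e_t\|_{H_t}^2-\|e_t\|_{G_t}^2-\mu\|e_t\|_{M_t}^2+4W^2\operatorname{tr}N_t+\frac{8I_t}{3\kappa^2}.\end{aligned}$$
Summing and using (4),
$$\mathbb E\sum_{t=1}^T\big(\|e_t\|_{G_t}^2+\mu\|e_t\|_{M_t}^2\big)\le C\big(d\log T+\rho^2\delta^2T\big).\tag{5}$$

*Step 3: the regret.* The truncated sensitivity used in $\bar p_t$ differs from the true one by at most $|v_{t,j}^\top e_t|$. Moreover,
$$x_{t,j}^\top(\theta_t-\theta^*)=\tilde x_{t,j}^\top e_t-p_{t,j}(z_t)\,v_{t,j}^\top e_t.$$
By Proposition 1, the regret in period $t$ is at most $C(\delta^2+\|e_t\|_{G_t}^2+\|e_t\|_{M_t}^2)$. Dividing (5) by $\mu\le1$ completes the proof. ∎

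### B.3 Proof of Lemma 2

Drop the index $t$. Write $\|\cdot\|_*$ and $\langle\cdot,\cdot\rangle_*$ for the norm and inner product given by $H^{-1}$. Assumption 1 implies $v_j(z)\ne0$, so
$$a_j(z)=-\frac{\langle(x_j(z),0),v_j(z)\rangle_*}{\|v_j(z)\|_*^2}$$
is continuous. Projecting $\tilde x_j(z,p)=(x_j(z),0)+p_jv_j(z)$ on $v_j(z)$ gives
$$\|\tilde x_j(z,p)\|_*\ge|p_j-a_j(z)|\,\|v_j(z)\|_*.\tag{6}$$

Given a continuous $p$, a set $J$ of $r$ products and $\eta>0$, let $f=(p_j-a_j)_{j\in J}$ and $F=\{z:\|f(z)\|_2\ge\eta\}$. By the extension theorem, $f/\|f\|_2$ extends from $F$ to a continuous map $\varphi$ from $Z$ to the unit sphere. Outside $F$, change the coordinates of $p$ in $J$ so that $f$ becomes $\eta\varphi$. The new map is continuous, because $f=\eta\varphi$ where $\|f\|_2=\eta$. It has moved by at most $2\eta$ in Euclidean norm, and it satisfies $\|f\|_2\ge\eta$ everywhere.

Start from $\bar p$ and apply this operation to all the $r$-subsets $J_1,\dots,J_n$ in turn, with $\eta_i=5^{-i}\delta$. The total displacement is at most $\delta/2$, and the displacement after step $i$ is at most $\eta_i/2$. Hence the final list satisfies, for every $z$ and every $r$-subset $J$,
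$$\max_{j\in J}|p_j(z)-a_j(z)|\ge\frac{5^{-n}\delta}{2\sqrt r}.$$
Choose $J$ by Proposition 2. Then (6) gives (1) with $\rho=5^{-n}\delta/(2\omega\sqrt r)$.

After halving $\rho$, every sufficiently close list also qualifies. The list can therefore be selected measurably from a fixed countable dense family of continuous maps. ∎

## Appendix C. Technical proofs for Lipschitz lists

### C.1 Proof of Theorem 2

Put $D=d\log T$. For (ii), take $\delta=(D/T)^{1/4}$ and apply Lemmas 1 and 3(ii).

For (i), put $\nu=m/(r-m)$ and $\bar\Lambda=\Lambda/\Lambda_0$, and take
$$\delta=\max\Big\{\Big(\frac DT\Big)^{1/4},\ \Big(\frac{D}{T\bar\Lambda^{2\nu}}\Big)^{1/(4+2\nu)}\Big\},\qquad\Gamma=\min\{\bar\Lambda,1/\delta\}.$$
The lists are $\Lambda$-Lipschitz, and Algorithm 2 terminates almost surely by Lemma 3(i). With the value of $\rho$ in that lemma,
$$\frac D{\rho^2}=\frac1{c_0^2}\max\Big\{\frac D{\delta^2},\ \frac D{\delta^{2+2\nu}\bar\Lambda^{2\nu}}\Big\}\le\frac{T\delta^2}{c_0^2}.$$
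Lemma 1 gives $R(T)\le CT\delta^2$. This is the stated bound, because $1/(2+\nu)=(r-m)/(2r-m)$.

In either part, if $\delta>\delta_0$, any constant list has regret at most $PT\le CT\delta^2$. ∎

### C.2 Proof of Lemma 3

We keep the notation of Appendix B.3, and note that $\|\cdot\|_*\le\|\cdot\|_2$. The bound $\|\Delta p\|\le\delta$ always holds.

For a cell $Q$, let $\mathcal B_Q$ be the event that (1) fails somewhere in $Q$. It depends only on the shocks at the vertices of $Q$, and fewer than $3^m$ other cells share a vertex with $Q$. By the local lemma, it suffices to show
$$\mathbb P(\mathcal B_Q)\le\frac1{4\cdot3^m}.\tag{7}$$

*Step 1: localization.* The side of $Q$ is at most $\delta/\Gamma\le\delta$. Let $b=\max_{z\in Q}b(z)$, attained at $z_0$. We may assume $b\ge2\omega\delta$, since otherwise $\mathcal B_Q$ is empty. In particular, $\delta\le b$.

Let $J$ be a set of $r$ indices given by Proposition 2 at $z_0$. Since $v_j$ is $1$-Lipschitz,
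$$\frac b{2\omega}\le\|v_j(z)\|_*\le b\qquad(z\in Q,\ j\in J).\tag{8}$$
Put $\chi_j(z)=\tilde x_j(z,\bar p(z_0))$ and $\sigma_j(z)=p_j(z)-\bar p_j(z_0)$. Then, on $Q$,
$$\tilde x_j(z,p(z))=\chi_j(z)+\sigma_j(z)v_j(z),\qquad|\sigma_j(z)|\le(1+\Lambda_g)\delta.$$
Only $\sigma_j$ is random. Since $\rho\le\delta$, any point of $Q$ at which (1) fails lies in the deterministic set
$$E=\{z\in Q:\ \|\chi_j(z)\|_*\le(2+\Lambda_g)\delta b\ \text{ for all }j\in J\}.$$

*Step 2: covering.* We partition $E$ into $N$ pieces such that any two points $z,z'$ of one piece satisfy
$$\|z-z'\|\le\rho/\Gamma,\qquad\|\chi_j(z)-\chi_j(z')\|_*\le C\rho b\quad(j\in J).\tag{9}$$

In case (i), use a grid of mesh at most $\rho\delta$. Then (9) holds because $\chi_j$ is $(1+P)$-Lipschitz and $\delta\le\min(b,1/\Gamma)$. Since $\Gamma\rho\le1$,
$$N\le\Big(\frac2{\Gamma\rho}\Big)^m.$$

In case (ii), let $D_j$ be the derivative of $\chi_j$ at $z_0$. For $z,z'\in Q$,
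$$\|\chi_j(z)-\chi_j(z')-D_j(z-z')\|_*\le(1+P)\delta\|z-z'\|.\tag{10}$$
Consider the following norm on $\mathbb R^m$:
$$|y|=\max\Big\{\|y\|,\ \max_{j\in J}\|D_jy\|_*/b\Big\}.$$
By (10), the definition of $E$ and $\delta\le b$, the diameter of $E$ in this norm is at most $C\delta$. The volumetric covering bound holds in any $m$-dimensional normed space. It gives a partition into
$$N\le(C\delta/\rho)^m$$
pieces of diameter at most $\rho$ in this norm. Applying (10) again yields (9).

*Step 3: anti-concentration.* Fix a representative $z'$ in each piece. Suppose that (1) fails at a point $z$ of that piece. For $j\in J$, we use (8), (9) and the fact that $\sigma_j$ is $\Lambda_0\Gamma$-Lipschitz to get
$$\begin{aligned}\|\chi_j(z')+\sigma_j(z')v_j(z')\|_*&\le\rho b+C\rho b+|\sigma_j(z')-\sigma_j(z)|\,b+|\sigma_j(z)|\,\|z-z'\|\\&\le C\rho b.\end{aligned}$$
By (8), this confines $\sigma_j(z')$ to a deterministic interval of length at most $C\rho$.

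The variables $\sigma_j(z')$, $j\in J$, are independent. Each has density at most $2^m/(2\delta)$, because one interpolation weight at $z'$ is at least $2^{-m}$. A union bound over the pieces gives
$$\mathbb P(\mathcal B_Q)\le N(C\rho/\delta)^r.$$
This is at most $C(\Gamma\delta)^{-m}(\rho/\delta)^{r-m}$ in case (i), and at most $C(\rho/\delta)^{r-m}$ in case (ii). Both expressions equal $Cc_0^{r-m}$. Since $r>m$, a small enough $c_0$ gives (7). ∎

## Appendix D. Lower bounds

### D.1 Reduction to two parameters

Let $\bar\theta=(W-L)/2$ and $0<\tau\le\bar\theta/P$. Note that $P>1$. For a continuous map $a:Z\to[0,P]^K$, consider the scalar features and the two parameters
$$x_j(z)=\tau a_j(z)/\bar\theta,\qquad w_j(z)=1,\qquad\gamma^0=(0,L),\qquad\gamma^1=(\bar\theta,L+\tau).\tag{11}$$
Assumption 1 holds for both parameters. The two utilities of product $j$ at price $p_j$ differ by $\tau(a_j(z)-p_j)$, so $a(z)$ is the uninformative price vector of type $z$. Under $\gamma^0$, the optimal price vector $p^\circ$ does not depend on the type.

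**Lemma 4.** Let $\varepsilon>0$ satisfy $\varepsilon\tau\le1/(4PW^2)$ and $T\tau^4\varepsilon^2\le1$. Suppose that a fixed countable set of types contains, for every permitted list $p$, a type $z$ with
$$\|a(z)-p(z)\|\le\varepsilon\big(\|p(z)-p^\circ\|+\tau\big).\tag{12}$$
Then there is an adversary against which every policy has regret at least $cT\tau^2$ under $\gamma^0$ or under $\gamma^1$.

*Proof.* The adversary picks the first type in the set that satisfies (12). This rule does not depend on the parameter. Fix a period, and write $p$ for the price vector charged. Let $\beta^i$, $h_i$ and $\operatorname{reg}_i$ be the sensitivity, revenue and regret under $\gamma^i$. We claim that
$$\operatorname{reg}_0+\operatorname{reg}_1\ge c\tau^2.\tag{13}$$

If $\|p-p^\circ\|\ge\tau$, this follows from (2).

Otherwise, by (12), the two utility vectors differ by at most $2\varepsilon\tau^2$. The derivative of the revenue along a change in utilities is the covariance between the payment and the change in the chosen option's utility. Hence $|h_0-h_1|\le2P\varepsilon\tau^2$. Put $F_i=1/\beta^i+h_i-p_1$. Then
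$$F_0-F_1\ge\frac\tau{W^2}-2P\varepsilon\tau^2\ge\frac\tau{2W^2}.$$
By Proposition 1, $F_i=(g_1^i-p_1)-\operatorname{reg}_i$, where $g^i$ is the optimal price vector under $\gamma^i$. Together with (2) and $\operatorname{reg}_i\le P$, this gives $F_i^2\le C\operatorname{reg}_i$. This proves (13).

Let $\mathbb P_i$ be the law of the history and $R_i$ the regret under $\gamma^i$. We may assume $R_0\le T\tau^2$, since otherwise we are done. The divergence between two MNL laws whose utilities differ by at most $s$ is at most $s^2/2$, because the second derivative of the log-partition function is a variance. The chain rule, (12) and (2) give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\tau^2\varepsilon^2\,\mathbb E_0\sum_{t=1}^T\big(\|p_t(z_t)-p^\circ\|^2+\tau^2\big)\le\tau^2\varepsilon^2(CR_0+T\tau^2)\le C.$$
Inequality (13) holds on every history, and both regrets are nonnegative. Therefore
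$$R_0+R_1\ge cT\tau^2\int\min(d\mathbb P_0,d\mathbb P_1).$$
The Bretagnolle–Huber inequality completes the proof. ∎

### D.2 Proof of Theorem 1(ii)

By the extension theorem, there are a closed set $F\subseteq Z$ and a continuous map from $F$ to the unit sphere of $\mathbb R^K$ with no sphere-valued extension to $Z$. By Tietze's theorem, it extends to a continuous map $f$ from $Z$ to the closed unit ball.

Every continuous map $f'$ from $Z$ to this ball agrees with $f$ somewhere. Otherwise, send $z$ to the point where the ray from $f'(z)$ through $f(z)$ leaves the ball. This is a continuous sphere-valued map equal to $f$ on $F$, a contradiction.

Let $a$ be the composition of $f$ with a homeomorphism from the ball onto $[0,P]^K$. Then every continuous list agrees with $a$ somewhere. For $Z=[0,1]^m$ with $m\ge K$, the affine map $a(z)=P(z_1,\dots,z_K)$ has the same property by Brouwer's theorem, and the features (11) are then $1$-Lipschitz.

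Take $\tau$ to be a small constant and $\varepsilon=T^{-1/2}$. By continuity, a countable dense subset of $Z$ contains a type satisfying (12). Lemma 4 gives regret at least $cT$. ∎

### D.3 A surface that no Lipschitz list can avoid

**Lemma 5.** Let $K>m\ge1$, $\Lambda\ge1$ and $\tau>0$, and let $n\ge1$ be an integer. There are a finite set of types and a map $a:[0,1]^m\to[0,P]^K$ with the following properties.

(a) The Lipschitz constant of $a$ is at most $C_1\Lambda n2^{(K-m)n}$.

(b) For every $\Lambda$-Lipschitz list, some type in the set satisfies (12) with $\varepsilon=C_22^{-mn}$.

*Proof.* Increasing $\Lambda$ by a constant factor, we may assume $\Lambda\ge P$.

*Step 1: one region for each size of experiment.* Let $\Delta_k=2^{-k}P$ for $0\le k\le\bar k$, where $\bar k$ is the first index with $\Delta_{\bar k}\le\tau$. Put
$$s_k=\frac{\Delta_k}{12\Lambda},\qquad Q_k=[2s_k,3s_k]^m\subset[0,1]^m.$$
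Given a $\Lambda$-Lipschitz list $p$, choose the largest $k\le\bar k$ with $\|p(0)-p^\circ\|\le\Delta_k$. Either $k=\bar k$ or $\|p(0)-p^\circ\|>\Delta_k/2$. On $Q_k$ we have $\|p(z)-p(0)\|\le\Delta_k/4$. Hence, for all $z\in Q_k$,
$$\|p(z)-p^\circ\|\le2\Delta_k,\qquad\Delta_k\le4\|p(z)-p^\circ\|+\tau.\tag{14}$$

*Step 2: a tree in each region.* For each $k$ we build a tree of depth $n$, without reference to $p$. A node at depth $i$ consists of a cube of types of side $\sigma_i$ and a price vector $y$. Its *price cube* is $y+[-\eta_i,\eta_i]^K$. Here
$$\sigma_i=s_k\Big(\frac{n}{n+1}\Big)^i2^{-Ki},\qquad\eta_0=2\Delta_k,\qquad\eta_{i+1}=2^{-m}\eta_i+\Lambda\sigma_i.$$
The root is $(Q_k,p^\circ)$. The children of a node are formed as follows.

- Divide its cube of types into $(2^K)^m$ congruent subcubes, and shrink each about its center by the factor $n/(n+1)$.
- Divide its price cube into $(2^m)^K$ congruent subcubes.
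- The two counts are equal. Match the shrunken cubes of types to the centers of the price subcubes by any bijection.

Since $K>m\ge1$,
$$2^{mi}\eta_i\le2\Delta_k+\frac{2^m\Delta_k}{12}\sum_{l\ge0}2^{-(K-m)l}\le2^{m+1}\Delta_k.\tag{15}$$
Our finite set consists of the centers of the cubes of types at the leaves of all the trees. At such a center, define $a$ to be the price vector of the leaf.

*Step 3: catching the list.* Say that a node *catches* $p$ if $p$ maps its cube of types into its price cube. By (14), the root of the tree selected in Step 1 catches $p$.

Suppose that a node at depth $i<n$ catches $p$. Pick a point $z_0$ in its cube of types and a price subcube containing $p(z_0)$, with center $y'$. For every $z$ in the node's cube of types,
$$\|p(z)-y'\|\le\Lambda\sigma_i+2^{-m}\eta_i=\eta_{i+1}.$$
So the child matched to $y'$ catches $p$.

By induction, some leaf catches $p$. At its center $z$, (15) and (14) give
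$$\|a(z)-p(z)\|\le\eta_n\le2^{m+3}\,2^{-mn}\big(\|p(z)-p^\circ\|+\tau\big).$$

*Step 4: the Lipschitz constant.* Consider two leaves of the $k$-th tree whose last common ancestor has depth $i<n$. By (15), their price vectors differ by at most
$$2\sum_{l=i}^{n-1}\eta_l\le C2^{-mi}\Delta_k.$$
The shrinking separates their centers by at least
$$\frac{2^{-K}\sigma_i}{n+1}\ge\frac{2^{-K(i+1)}s_k}{e(n+1)}.$$
The ratio of these quantities is at most $C\Lambda n2^{(K-m)n}$.

For leaves of different trees $k<k'$, both price vectors are within $C\Delta_k$ of $p^\circ$. The centers are at least $2s_k-3s_{k+1}=s_k/2$ apart, so the ratio is at most $C\Lambda$.

A real-valued Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Extend each coordinate of $a$ to $[0,1]^m$ in this way, and truncate it to $[0,P]$. Truncation increases neither the Lipschitz constant nor the distance to any $p(z)\in[0,P]^K$. ∎

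### D.4 Proof of Theorem 3

First take $a\equiv p^\circ$, $\varepsilon=1$ and $\tau=cT^{-1/4}$. Lemma 4 gives the bound $c\sqrt T$. These features are constant and no restriction on the lists is used, so this also proves the $\sqrt T$ lower bounds in the table of Section 1.1.

Now put $\Lambda_T=\Lambda\log_2T$. If $T/\Lambda_T^4<2^{4K-2m}$, the second term in the theorem is at most $C\sqrt T$, and we are done. Otherwise, let $n$ be the largest integer with
$$2^{(4K-2m)n}\le T/\Lambda_T^4.$$
Then $1\le n\le\log_2T$. Set $\tau=c_1(2^{2mn}/T)^{1/4}\le c_1$, and take $a$ and $\varepsilon$ from Lemma 5.

The features (11) have Lipschitz constant at most
$$\frac\tau{\bar\theta}\,C_1\Lambda n2^{(K-m)n}\le\frac{c_1C_1}{\bar\theta}\Big(\frac{\Lambda_T^4\,2^{(4K-2m)n}}T\Big)^{1/4}\le\frac{c_1C_1}{\bar\theta}.$$
Also $T\tau^4\varepsilon^2=c_1^4C_2^2$ and $\varepsilon\tau\le c_1C_2$. For a small enough $c_1$, the features are therefore $1$-Lipschitz and Lemma 4 applies. By the maximality of $n$, the regret is at least
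$$cT\tau^2=c\,c_1^2\sqrt T\,2^{mn}\ge c_2\sqrt T\Big(\frac T{\Lambda_T^4}\Big)^{\frac m{4K-2m}}=c_2\Big(\frac{T^K}{\Lambda_T^{2m}}\Big)^{\frac1{2K-m}}.$$
Since $T\ge\Lambda_T^4$, this is also at least $c_2\sqrt T$, which proves the theorem. ∎
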